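# Verifying Erlang-Style Concurrency with Process Identities and Typed Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Osualdo, Kochems and Ong abstract a λActor program into a vector addition system. Their abstraction is sound, but it forgets process identities, stacks and closures. We construct, for every program and every k ≥ 1, a sound abstraction with decidable coverability that is also *exact* for unordered mailboxes, provided no reachable pointer graph has a simple path of more than k vertices. In this graph a closure of designated library code, or a block of pending library calls, is a single vertex. Library code is simply typed, deterministic and has finite data. It may send messages of fixed forms, but may not receive, spawn or compare process identifiers. It may have any order and capture unboundedly many identifiers. The key step shows that λY-terms over the natural numbers with addition are Noetherian at every simple type.

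## 1 Introduction

An Erlang program can be infinite-state through its stacks, closures, data, processes and mailboxes. The main theorem of D'Osualdo, Kochems and Ong [4] says that every program of the core language λActor is simulated by an *Actor Communicating System* (ACS), a vector addition system that counts processes and messages. The first three features are abstracted to finite sets. Process identifiers (pids) fall into finitely many classes, and each class shares one mailbox. The theorem therefore has no converse.

**Challenges.** Other decidable models retain some of what an ACS loses.

- Kochems and Ong [9, 10] keep *shaped* stacks, which may contain unboundedly many frames that never receive. Their systems are first-order and have a fixed finite set of channels.
- Majumdar, Thinniyam and Zetzsche [12] allow handlers of any order. Only a finite state and a bag of handler names survive a handler, so closures do not.
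- Depth-bounded systems [13, 17] keep names exactly, provided simple paths in the communication graph have bounded length. A growing stack or chain of closures, stored as linked cells, violates this bound. The abstraction of arbitrary programs into such systems was left as future work in [4].

We give one abstraction that applies to all programs and can retain identities, stacks and closures together.

**Merging on demand.** We treat pids and heap addresses as fresh names. A name may be merged into its class only when it lies on a simple path with more than k vertices. Call a program *k-bounded* if no such path ever arises.

**Closures as vertices.** A program may designate *library code*, subject to the restrictions in the abstract. A library closure becomes one vertex, labelled by a λ-term and adjacent to the pids it can use. There are infinitely many labels. We show that they satisfy a Noetherian property that suffices for verification.

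**Theorem 1.** *Let P be a program and φ a query, as defined in Section 2, and let k ≥ 1. One can construct a transition system 𝒜ₖ with the following properties.*

1. *(Soundness) If P reaches φ, with Erlang's mailboxes or with unordered ones, then 𝒜ₖ reaches* error.
2. *(Decidability) It is decidable whether 𝒜ₖ reaches* error*, and whether P is k-bounded.*
3. *(Exactness) If P is k-bounded and 𝒜ₖ reaches* error*, then P reaches φ with unordered mailboxes.*
4. *(Refinement) If P has no library code, then 𝒜ₖ is simulated by the ACS obtained by applying the construction of [4] to the machine of Section 4, with one abstract pid or address per allocation site.*

Trying k = 1, 2, … therefore decides safety, for unordered mailboxes, of every program that is k-bounded for some k. This precision has a cost: no primitive recursive translation into vector addition systems achieves it (Section 7).

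**Outline.** Section 2 defines the language. Section 3 introduces a rewriting model, and Section 4 translates programs into it. Section 5 establishes the Noetherian properties. Section 6 constructs 𝒜ₖ, and Section 7 discusses its limits. The longer proofs are in the appendices.

**Notation.** We write x̄ for a tuple and ℕ∞ for ℕ ∪ {∞}. Thresholds n are positive integers.

## 2 A Fragment of Erlang with Typed Libraries

**Syntax.** We use λActor in A-normal form, with nondeterministic choice ⊕ and two constructs for libraries:

```
e ::= x | c(x̄) | fun f(ȳ) → e | x(ȳ) | let x = e in e | e ⊕ e
    | case x of p₁ → e₁; … | receive p₁ → e₁; …
    | send(x,y) | spawn(x) | self() | L | x @ e
p ::= x | c(p̄)
```

There are finitely many constructors c, and the nullary ones are *atoms*. A pattern variable that is already bound matches an identical pid or atom. Equality of compound data has to be programmed. This *ordinary* code is untyped.

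Here L ranges over closed abstractions of the simply typed *library* language:

```
τ ::= atom | pid | τ → τ
M ::= x | a | fun f(x) → M | M(M) | case M of (a → Mₐ)ₐ | send(M,t)
```

The letter a ranges over atoms. A *template* t is a closed constructor term that may contain `self()`. A library `send` returns the atom `ok`. The expression `x @ e` applies the library function x to the value of e. It is stuck unless that value is an atom, pid or library closure of the right type. Using a library is optional.

**Semantics.** Evaluation is call-by-value, sending is asynchronous, and `spawn` creates a process with a fresh pid and an empty mailbox. In Erlang, `receive` takes the oldest message that matches some clause. With *unordered mailboxes* it may take any such message. In both cases the first matching clause is used, so every Erlang run is an unordered run.

A *query* asks for finitely many processes at given points of ordinary code and finitely many pending messages matching given patterns. It may impose equalities and disequalities on the pids involved.

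**Example 1 (Barrier).** The function `wake` is library code of type pid → atom → atom.

```
wake    = fun(P) → fun(_) → send(P, go)
barrier = fun() → receive {join,P} → let F = wake @ P in F @ barrier();
                          open     → ok
client  = fun(B) → send(B, {join, self()}),
                   receive go → receive go → error
```

The main process spawns a barrier and any number of clients, and then sends `open`. The program is safe because each client gets at most one `go`. In an ACS the clients share a mailbox, so one of them can take two.

## 3 Nominal Actor Systems

**Terms.** Let Λ be the simply typed λ-calculus with products and fixed-point combinators Y, over a base type o with 0, 1 and +. Interpret o as ℕ∞, ordered numerically, and function types by continuous functions. Write |M| for the value of a closed term of type o.

For each n there is also a finite *n-model*, in which o is {0,…,n}, addition is truncated, and functions are monotone. The map min(n,·) preserves 0, 1, + and suprema of chains. By the usual logical relation, a closed term M of type o has value min(n,|M|) in the n-model.

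**Payloads.** *Names* are divided into finitely many classes. Each class has one *public* name and infinitely many *private* names. We reserve a public name ✓ for tests.

Fix a finite set Σ ∋ 0 of closed Λ-terms that do not contain 1, regarded as function symbols. A *payload* is a well-typed first-order term over Σ, with names as constants of type o. A *context* is a payload of type o with one hole. To *erase* a name is to replace it by 0.

Let T⁰ be T with all names erased. Let Tᵇ be the Λ-term obtained by replacing b by 1 and erasing the other names. At type o put |T|_b = |Tᵇ|. Define

> T ⊑ₙ T′ iff min(n, |C[T]|_b) ≤ |C[T′]|_b for all contexts C and names b.

We identify payloads that are related in both directions for all n. The *support* of T is the set of names b such that |C[T]|_b > 0 for some name-free context C. A *substitution* maps names to names or to 0.

**Lemma 2.**

(a) *Each ⊑ₙ is a preorder containing ⊑ₙ₊₁, and is preserved by the symbols of Σ and by substitutions.*

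(b) *At type o, |Tθ|_b = Σ_{θ(a)=b} |T|_a. At every type, the support of Tθ consists of the names in θ(supp T). If T ⊑ₙ T′, then supp T ⊆ supp T′.*

(c) *Erasing names decreases a payload in every ⊑ₙ. Erasing names outside its support does not change it.*

(d) *Supports are computable and ⊑ₙ is decidable. Given n, a type and a finite set of names, one can compute finitely many payloads that represent all payloads of that type over those names, up to ⊑ₙ in both directions.*

The proof is in Appendix A. From now on, names outside the support are always erased.

**Configurations.** Fix finitely many predicates, each with prescribed argument classes and possibly a payload type. A *fact* has the form p(ā; T) or p(ā). A *configuration* is a finite multiset of facts.

Some predicates are *cell* predicates, and the first argument of a cell is its *address*. The *live* facts form the least set containing all non-cells and every cell whose address is public or is an argument of a live fact. A configuration is *clean* if all its facts are live.

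**Definition 1.** A *nominal actor system* is a finite set of rules. A rule has:

- *premises*: facts over classed name variables and public names, with distinct payload variables;
- *disequalities* between name variables of the premises;
- *fresh* name variables;
- *guards* G of type o;
- *conclusions*, which are facts;
- *broadcasts* q × E, where E has type o and q is a payload-free non-cell fact with one argument left open, written •.

The last three items may use Σ, public names and all variables of the rule.

To *fire* a rule, match its premises with facts of the configuration. Cells are only read, and may be matched repeatedly. The other premises consume distinct facts. A disequality holds if its two names differ or are both public. Each guard must satisfy |G|_✓ ≥ 1. Fresh variables receive distinct new private names, and the conclusions are added. Finally, for each broadcast and each name b of the appropriate class, any finite number m ≤ |E|_b of copies of q[b/•] is added.

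An *exact step* c → c′ fires a rule and then deletes the facts that are not live. The initial configuration is the single nullary fact `start`.

**Definition 2.** The *graph* of a configuration has its fact occurrences and private names as vertices. A fact is adjacent to the private names among its arguments and in the support of its payload. A configuration is *k-bounded* if this graph has no simple path with more than k vertices. A system is k-bounded if all configurations reachable by exact steps are.

## 4 A Machine Semantics

We present a machine with store-allocated continuations [16] as a nominal actor system 𝒮(P,φ). There is a class for every site that creates a pid or an address. Each atom, and the empty continuation `stop`, is the public name of a class of its own.

The non-cell facts are ev(ι,κ,e,ρ), ret(ι,κ,v) and msg(ι,v). Here ι is a pid, κ is a continuation address, v is a name, and ρ assigns names to the free variables of e. Cells are written a ↦ …. Syntax, library types and argument classes are part of the predicate, and environments are always restricted to free variables.

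**Ordinary code.** In the following rules a is fresh.

```
start                                   → ev(a,stop,P,∅)
ev(ι,κ,x,ρ)                             → ret(ι,κ,ρx)
ev(ι,κ,c(x̄),ρ)                          → ret(ι,κ,a), a ↦ c(ρx̄)
ev(ι,κ,fun f(ȳ)→e,ρ)                    → ret(ι,κ,a), a ↦ (fun f(ȳ)→e,ρ)
ev(ι,κ,x(ȳ),ρ), ρx ↦ (fun f(z̄)→e,ρ′)    → ev(ι,κ,e,ρ′[f↦ρx, z̄↦ρȳ])
ev(ι,κ,let x=e in e′,ρ)                 → ev(ι,a,e,ρ), a ↦ (x,e′,ρ,κ)
ret(ι,κ,v), κ ↦ (x,e,ρ,κ′)              → ev(ι,κ′,e,ρ[x↦v])
ev(ι,κ,send(x,y),ρ)                     → ret(ι,κ,ρy), msg(ρx,ρy)
ev(ι,κ,spawn(x),ρ), ρx ↦ (fun f()→e,ρ′) → ret(ι,κ,a), ev(a,stop,e,ρ′[f↦ρx])
```

An atom returns its public name, `self()` returns ι, and ⊕ has one rule per branch.

For `case` and `receive`, a rule reads the cells of the value down to the depth of the patterns. There are finitely many shapes of this depth, and finitely many patterns of equality among the pids involved. Each combination determines the first matching clause, if any, and contributes a rule. A receive also consumes msg(ι,v). The query is compiled in the same way, into rules that restore their premises and add the nullary fact `error`.

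**Library code.** Suppose there are A atoms and m templates. Translate library types into Λ by

> atom\* = oᴬ → o,  pid\* = o,  (σ → τ)\* = σ\* → oᵐ × (o → o) × τ\*.

The i-th atom becomes the i-th projection, and a pid becomes its name. A computation becomes a triple: the messages sent, a termination flag, and the result. If (e′,h′,v′) = f v, put

> bind((e,h,v), f) = (e + h(e′), h∘h′, v′),

with h applied componentwise to e′. The translation of terms is:

- [V] = (0, id, V\*) for a value V, where x\* = x and (fun f(x) → M)\* = Y(λf.λx.[M]);
- [M(N)] = bind([M], λf. bind([N], f));
- [send(M,tⱼ)] = bind([M], λp. (e, id, ok\*)), where eⱼ = p and the other components of e are 0;
- [case M of (a → Mₐ)ₐ] = bind([M], λs. s(([Mₐ])ₐ)), with the selector s extended pointwise to higher types.

The following rules create closures and pending calls.

```
ev(ι,κ,L,ρ)                  → ret(ι,κ,a), a ↦ lib(L*)
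ev(ι,κ,x @ e,ρ), ρx ↦ lib(F) → ev(ι,a,e,ρ), a ↦ pend(κ; F)
```

The second rule is split according to the kind of κ. If κ ↦ pend(κ₀; G) and the types compose, the new cell is instead pend(κ₀; λx.bind(F x, G)). A block of pending library calls thus occupies one cell.

A call is performed from the premises ret(ι,κ,v) and κ ↦ pend(κ′; F), when v has the right type. Let V be the translation of the atom or pid v, or the payload of the cell v ↦ lib(V). Write F V = (E,H,W). The rule builds each template tⱼ as a value wⱼ, with ι for `self()`, and broadcasts msg(•,wⱼ) × Eⱼ to every pid class. There are four variants.

- For an unfinished call, nothing else is produced.
- For a function result, the guard is H(✓). The rule produces ret(ι,κ′,a) and a ↦ lib(W).
- For the i-th atom as result, the guard is H(W u), where u has ✓ in position i and 0 elsewhere. The rule returns that atom to κ′.
- For a pid result, the rule broadcasts ret(ι,κ′,•) × H(W).

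Only finitely many operations on payloads occur in these rules, and they form Σ. We call P *k-bounded* if 𝒮(P,φ) is. This does not depend on φ.

**Proposition 3.** *P reaches φ with unordered mailboxes if and only if 𝒮(P,φ) reaches* error *by exact steps.*

The proof is in Appendix A.

**Example 2.** In Example 1 the barrier's pending calls form one cell, adjacent to all clients that have joined. Delete the boundedly many vertices belonging to the main process, the barrier and the top-level functions. What remains has one component of bounded size per client. The program is therefore k-bounded for some k.

## 5 Noetherian Orders on Closures and Configurations

**Definition 3.** A set with relations ⊑ₙ (n ≥ 1) is *Noetherian* if every infinite sequence of pairs (xⱼ,nⱼ) has indices i < j with xᵢ ⊑_{nᵢ} xⱼ. A sequence without such indices is *bad*.

The earlier element fixes the precision of the comparison. Products are related componentwise. Finite multisets are related if there is an injection f with x ⊑ₙ f(x) for every element x.

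**Lemma 4** (cf. [6]). *Finite sets with equality are Noetherian. The property is preserved by finite disjoint unions, finite products and finite multisets.*

*Proof.* Finite sets and unions follow by pigeonhole. By Ramsey's theorem, a sequence in a Noetherian set has an infinite subsequence in which all pairs i < j are related. Applying this to each coordinate handles products.

Let X be Noetherian, and suppose that (mⱼ,nⱼ) is a bad sequence of multisets over Z ⊆ X. Then s = |m₀| > 0. For each j > 0, some x ∈ m₀ has fewer than s elements y of mⱼ with x ⊑_{n₀} y, since otherwise m₀ embeds greedily. Pass to a subsequence in which x and the number r of these elements are constant. Pass to a further one in which these r-tuples are pairwise related.

The remainders of the mⱼ then form a bad sequence over {y ∈ Z : not x ⊑_{n₀} y}. Starting from Z = X and repeating this step, we obtain successive pairs (x,n₀) that form a bad sequence in X, a contradiction. ∎

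For closed Λ-terms of type τ, write T ≼ₙ T′ if min(n,|C T|) ≤ |C T′| for every closed Λ-term C : τ → o.

**Theorem 5.** *For every type τ, the closed Λ-terms of type τ are Noetherian under the relations ≼ₙ.*

The proof is in Appendix B.

For configurations, write c ⊑ₙ c′ if there are a permutation h of names and an injection from the facts of c to those of c′ such that:

- h preserves classes and fixes public names;
- each fact p(ā; T) is sent to a fact p(hā; T′) with Th ⊑ₙ T′.

This is a decidable preorder. By Lemma 2(b), it embeds the graph of c as a subgraph of that of c′.

**Corollary 6.** *For every K, the K-bounded configurations are Noetherian.*

*Proof.* Take a depth-first spanning forest of the graph. Its height is at most K, and every edge joins a vertex to one of its ancestors.

For a fact f = p(ā; T) and a name b, let ℓ(f,b) consist of Tᵇ and the set of positions of b in ā. Label a name by its class. Label f by p, T⁰ and ℓ(f,b) for all public b. Also record at each vertex, for each smaller depth, either the ℓ-value of the edge to its ancestor at that depth or the absence of that edge. Compare terms by ≼ₙ and everything else by equality.

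The labels are Noetherian by Theorem 5 and Lemma 4. A forest is a multiset of pairs, each consisting of a label and a forest of smaller height. Hence labelled forests of height at most K are Noetherian too.

A relation between two forests at level n gives an injection on vertices that preserves depths and ancestors and relates labels. Extend its action on names to a permutation h. Suppose it sends p(ā; T) to p(ā′; T′). The position labels give ā′ = hā. If b is public or adjacent to the first fact, then Tᵇ ≼ₙ T′^{hb}. For every other b we have Tᵇ = T⁰ ≼ₙ T′⁰ ≼ₙ T′^{hb}. Therefore Th ⊑ₙ T′. ∎

## 6 Generating the Abstract Model

Fix a nominal actor system and k ≥ 1. Let r bound the number of name variables plus conclusions of a rule, and put K = (r+1)(k+3).

Firing a rule in a k-bounded configuration gives a K-bounded one. To see this, delete the conclusions and the values of the name variables from the new graph. What remains is a subgraph of the old graph, together with broadcast facts of degree at most one. Its simple paths have at most k+2 vertices.

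A *part* of a configuration is obtained by deleting facts and erasing names in individual payloads. It lies below the original in every ⊑ₙ.

**Definition 4.** The *states* of 𝒜ₖ are the clean K-bounded configurations, and its initial state is `start`. A *move* is a firing or a merge. A *merge* chooses a private name on a simple path with more than k vertices, replaces it everywhere by the public name of its class, and adds the nullary fact `merged`. For states c and d, we put c ⇒ d if d is a part of the result of a move from c.

Call a substitution *merging* if it maps every name to itself or to the public name of its class.

**Theorem 7 (Soundness).** *Let c be clean, let c → c′, and let θ be merging with cθ k-bounded. Then cθ ⇒⁺ c′θ′ for some merging θ′ with c′θ′ k-bounded.*

*Proof.* Merging substitutions preserve cleanliness. Let θ fix the fresh names of the step, and apply θ to the rule instance. Two names identified by θ become public, so the disequalities still hold. By Lemma 2(b), the guards hold and the images of the broadcast facts can be produced. The result is K-bounded and has c′θ as a clean part. Thus cθ ⇒ c′θ.

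While a simple path with more than k vertices remains, merge a name on it and discard `merged`. Each merge deletes a vertex of the graph, so this terminates. ∎

**Lemma 8 (Monotonicity).**

(a) *If d is a state and d ⊑ₙ e, then e has a part d′ that is a state, has a graph isomorphic to that of d, and satisfies d ⊑ₙ d′.*

(b) *Suppose a move from c yields e and broadcasts at most n facts. If c ⊑ₙ c′, then a move of the same kind from c′ yields some e′ with e ⊑ₙ e′.*

*Proof.* Rename so that the permutation is the identity.

(a) Keep the images of the facts of d. In each payload, erase the names outside the support of the corresponding payload of d. By Lemma 2 the relation ⊑ₙ persists. Arguments and supports now agree with those of d, so d′ is a state.

(b) For a firing, use the images of the matched facts, with fresh names chosen new for c′. Disequalities are unaffected. Guards and broadcasts test values only up to n, so they remain valid. Conclusions are related by Lemma 2(a). For a merge, the long path is also present in c′, and substitution preserves ⊑ₙ. ∎

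**Theorem 9 (Exactness).** *If the system is k-bounded, then no run of 𝒜ₖ merges, and every nullary fact reached by 𝒜ₖ is reached by exact steps. Otherwise 𝒜ₖ reaches* merged.

*Proof.* Suppose the system is k-bounded. Take a finite run d₀ ⇒ d₁ ⇒ …, and let n bound the number of facts broadcast in each step. We show by induction that dᵢ ⊑ₙ cᵢ for some exactly reachable cᵢ.

The graph of dᵢ embeds in that of cᵢ, so the next move is not a merge. By Lemma 8(b), some firing from cᵢ yields e′ with dᵢ₊₁ ⊑ₙ e′. Since dᵢ₊₁ is clean, the images of its facts are live. Let cᵢ₊₁ consist of the live facts of e′.

If the system is not k-bounded, a shortest exact run that violates the bound is a run of 𝒜ₖ. A merge is possible at its end. ∎

**Theorem 10 (Decidability).** *It is decidable whether 𝒜ₖ reaches a given nullary fact.*

The proof is in Appendix C.

**Comparison with the ACS.** Suppose P has no library code. On our machine the construction of [4] proceeds as follows. Replace each variable in the rules by the public name of its class, and drop the disequalities. Compute the *flow set*, the least set of facts that contains `start` and is closed under these rules. Keep the rules whose premises lie in the flow set, and delete their cells. Apart from initialisation and the query, each resulting rule moves one process and possibly sends, receives or spawns.

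Let α(c) count the non-cell facts of c other than `merged`, after replacing every name by the public name of its class.

*Proof of Theorem 1.* Apply Definition 4 to 𝒮(P,φ). Item 1 follows from Proposition 3 and Theorem 7. Item 2 follows from Theorems 9 and 10. Item 3 follows from Theorem 9 and Proposition 3.

For item 4, induction along a run shows that the class image of every fact other than `merged` lies in the flow set. Let α(c) ≤ v. A firing from c is then matched by the corresponding ACS rule from v. A merge leaves α unchanged, and taking a part can only decrease it. Hence α(c) ≤ v defines a simulation in which merges are silent. ∎

## 7 Cost and Limitations

**Cost.** Coverability for counter machines with increments, decrements and resets is not primitive recursive [15]. Such a machine is simulated by a program without library code, in which each counter is a process.

To increment, the controller sends that process `tok`. To decrement, it sends a request and waits; the process acknowledges after consuming one `tok`. To reset, the controller spawns a replacement. After deleting the controller's vertices and the top-level functions, each component of the graph is a bounded piece with leaves attached. So the program is k-bounded for a k polynomial in the size of the machine.

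Coverability for vector addition systems is in EXPSPACE. Consequently no primitive recursive translation into that problem satisfies items 1 and 3 of Theorem 1. We give no complexity upper bound for our procedure and have not implemented it.

**Mailbox order.** Exactness cannot extend to Erlang's mailbox order while the problem remains decidable. One process using its mailbox as a queue of atoms is Turing powerful [4], and its graphs have bounded paths.

**Libraries.** Comparison of pids cannot be admitted in library code either. Represent a counter by two pids Top and Bottom and a closure Pred : pid → pid. To increment, spawn Q, replace Pred by `fun(X) → if X = Q then Top else Pred(X)`, and make Q the new Top. To decrement, replace Top by Pred(Top). The zero test is Top = Bottom. Two such counters simulate a Minsky machine with bounded paths.

Our proof of Theorem 5 uses determinism. We leave open whether ⊕ can be admitted in library code.

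## 8 Related Work

**Static analysis.** The machine and its classes follow [4, 16]. Summarising a heap once it exceeds a depth bound goes back to k-limiting [7].

**Infinite-state verification.** The models of [9, 10, 12] allow nondeterministic recursion, which our libraries do not, but they have no fresh pids. Depth-boundedness is due to Meyer [13], and the forest argument in Corollary 6 follows Meyer and Ding [3]. Wies, Zufferey and Henzinger [17] decide coverability when the depth bound exists but is unknown. D'Osualdo and Ong [5] give a type system that guarantees a bound, and [2] gives recent complexity bounds.

For arbitrary graph rewriting, König and Stückrath [11] use bounded-path graphs to obtain partial answers, which certify only the runs that stay within the bound. Joshi and König [8] obtain decidability by allowing edges to be contracted at any time. Restricting merges to long paths is what gives us both soundness and exactness.

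**Orders on λ-terms.** Goubault-Larrecq [6] introduced Noetherian spaces into verification. Asada and Kobayashi [1] prove a well-quasi-ordering theorem for λ-terms up to order three. Theorem 5 establishes a weaker property, at all orders.

The weight in Appendix B is modelled on Parys's count of productive duplications [14], which estimates the value of a term up to a correction function. We additionally record the linear components of a term exactly. A bound on the weight then leaves only finitely many behaviours.

**Conclusion.** The soundness theorem of [4] extends to a decidable abstraction that has a converse for k-bounded programs with unordered mailboxes. Such programs may combine fresh pids and private mailboxes with unbounded library stacks and library closures of any order.

## A Proofs of Lemma 2 and Proposition 3

*Proof of Lemma 2.* For every j ≥ 0, the relation z = x₁ + … + xⱼ on ℕ∞ is preserved by 0, + and suprema of chains. It therefore extends to a logical relation for terms without 1. Hence a payload of type o is additive in its occurrences of names, which gives

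> |C[Tθ]|_b = |C[T⁰]|_b + Σ_{θ(a)=b} |C⁰[T]|_a.  (1)

Parts (b) and (c) follow from (1) and the definitions.

In (a), only substitution needs an argument. Given T and T′, rename b in C to an unused name b′, obtaining C′. The first summand of (1) is then |C′[T]|_{b′}, and likewise for T′. So T ⊑ₙ T′ applies to every summand, and we conclude using min(n, Σxᵢ) ≤ Σ min(n,xᵢ).

For (d), evaluate the projections Tᵇ in the n-model. Their possible values form a finite Σ-algebra, computable by saturation from 0 and 1. The functions on this algebra induced by contexts, or by name-free contexts, are also computable by saturation. This decides ⊑ₙ and membership in the support, since Tᵇ = T⁰ whenever b does not occur in T.

Over a finite set of names, the equivalence class of T is determined by the tuple of values of T⁰ and the Tᵇ. A further saturation finds a payload for each attainable tuple. ∎

*Proof of Proposition 3.* Let M be a closed library term, possibly containing pids, and write [M] = (E,H,W). We claim that the following hold, with equalities understood in every projection.

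- |Eⱼ|_b is the number of copies of tⱼ sent to b during the possibly infinite evaluation of M.
- If M returns V, then H = id and W = V\*.
- If M diverges, then H is constantly 0.

We have bind((0,id,v),f) = f v. Moreover, adding a vector to the first component of c adds it to the first component of bind(c,f). Hence, for a reduction M → M′, the triple [M] is [M′] plus the message sent, if any. This proves the claim for terminating M.

For diverging M, replace each Y by i-fold iteration from the least element. The result is the translation of a recursion-free term in which deeper unfoldings abort, with abort denoted by the least triple. Its evaluation follows a prefix of that of M and then aborts. Once the flag is 0, bind keeps it 0 and adds no messages. These prefixes exhaust the evaluation as i grows, so the claim follows by continuity.

The rules for ordinary code are the standard environment machine with fresh allocation. They never read a dead cell. By the claim, the library rules execute a block of consecutive library calls in one step, possibly omitting messages or leaving the block unfinished.

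Such a block only sends. With unordered mailboxes, sending earlier or sending more disables no step and no query. A program run therefore gives a machine run, by moving the executed steps of each block to the block's start. Conversely, a machine run is replayed by executing each block to its end, or far enough to send the required messages. ∎

## B Proof of Theorem 5

For terms without Y and products, with + regarded as a binary term former, define the *weight* by

> w(0) = 0,  w(1) = w(x) = 1,  w(M+N) = w(MN) = w(M) + w(N),  w(λx.M) = w(M) − 1.

Such a term is *strict* if every binder binds at least one occurrence and every application MN has w(N) ≥ 1. The weight of a strict term is a sum of nonnegative contributions: one for each constant 1, one for each free occurrence, and r − 1 for each binder with r occurrences.

**Lemma 11.**

(a) *β-reduction preserves strictness. On strict terms it does not decrease the weight, and it preserves weight 0.*

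(b) *A closed strict term M of type o satisfies |M| ≥ w(M).*

(c) *The closed strict β-normal terms of a given type and of weight at most B have finitely many denotations.*

*Proof.* (a) Contracting (λx.M)N, where x has r ≥ 1 occurrences, changes the weight by (r−1)(w(N)−1) ≥ 0. Substituting N for x lowers the weight of no subterm, and no free variable disappears. So strictness is preserved. If the whole term has weight 0, then r = 1.

(b) The normal form is built from 0, 1 and +, so its weight equals its value. Apply (a).

(c) Let s be the size of the type, and let vᵢ count the occurrences of variables whose type has size at least i. By the subformula property, v_s = 0. Every binder belongs to the leading block of the whole term, or to the leading block of an argument of a variable of strictly larger type. The whole term and each variable occurrence account for at most s binders each. Thus

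> vᵢ ≤ B + s(1 + vᵢ₊₁).

The numbers of variable occurrences, binders and constants 1 are therefore bounded. After deleting zero summands, finitely many terms remain. ∎

By (a) and (c), for each type ρ we can fix a finite set 𝓛_ρ of closed strict terms of weight 0 that represents all denotations of such terms.

**Schemes.** For each type τ we define a finite set of *schemes*. A scheme s has a finite list of *ports*, each with a product-free type. It also has a relation f ◁ₛ g, between a value f of type τ and a tuple g of values for the ports.

- The type o has two schemes. The first has no ports and relates only f = 0. The second has one port of type o and relates f = g.
- A scheme of a product is a pair of schemes. Ports are concatenated, and the relation is componentwise.
- A scheme s of σ → τ assigns a scheme s(a) of τ to every scheme a of σ. For each port q of s(a), it also specifies a sublist I of the ports of a. Write I → q for the corresponding curried type. Then either (a,q) is declared a port of s, of type I → q, or I is nonempty and s specifies a term L ∈ 𝓛_{I→q}.

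In the function case, f ◁ₛ g means that x ◁ₐ y implies f x ◁_{s(a)} z. Here z_q is g_{(a,q)}(y_I) or ⟦L⟧(y_I), according to the alternative chosen.

**Lemma 12.** *Let M : τ be Y-free. Choose a scheme for each free variable of M, and a new variable for each port of these schemes. Then there are a scheme s of τ and, for its ports q, strict terms R_q of positive weight in the new variables, with the following property. Whenever an environment η is related, variable by variable, to a valuation ξ of the new variables,*

> ⟦M⟧η ◁ₛ (⟦R_q⟧ξ)_q.

*Proof.* We use induction on M. A variable is represented by its port variables. The constant 0 takes the first ground scheme, and 1 takes the second with R = 1. For a sum, add the port terms of the summands, taking the first scheme if there are none. Pairs and projections are immediate.

For an application, let the function have scheme s and port terms R, and let the argument have scheme a and port terms Q. Take the scheme s(a). For its port q take R_{(a,q)} Q_I or L Q_I, as s prescribes. These terms are strict because the terms Q have positive weight. They have positive weight because w(R_{(a,q)}) > 0 in the first case and I is nonempty in the second.

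For λx.N, apply the induction hypothesis to N once for every scheme a of x, with port variables y. This defines s(a) and terms R_{a,q}. Let I list the ports whose variables occur in R_{a,q}, and put H = λy_I.R_{a,q}. This term is strict.

If w(H) > 0, declare (a,q) a port and represent it by H. If w(H) = 0, then H is closed, and I is nonempty because w(R_{a,q}) > 0. In that case record the member of 𝓛_{I→q} with the same denotation as H. The required relation is now exactly the induction hypothesis. ∎

*Proof of Theorem 5.* Let (Tⱼ,nⱼ) be an infinite sequence. Write M^[m] for M with every Y replaced by m-fold iteration from the least element, which is definable without Y.

For large m, the terms Tⱼ and Tⱼ^[m] agree in the finite nⱼ-model, so Tⱼ ≼_{nⱼ} Tⱼ^[m]. Also Tⱼ^[m] ≼ₙ Tⱼ for every n. By transitivity, we may assume that all Tⱼ are Y-free. Since |C T| = sup_m |C^[m] T|, it also suffices to consider Y-free tests C.

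Apply Lemma 12 to the closed terms λu. u Tⱼ of type (τ → o) → o. Pass to a subsequence with a common scheme s, and let R_{j,p} be the β-normal form of the j-th term for port p. By Lemma 11(c), we can pass to a further subsequence in which each port p satisfies one of two conditions:

1. all R_{j,p} have the same denotation;
2. w(R_{j,p}) tends to infinity.

Let i be the first index of this subsequence. Choose a later index j such that w(R_{j,p}) ≥ nᵢ for all ports of the second kind.

Let C : τ → o be closed and Y-free. Lemma 12 gives it a scheme a and closed strict port terms Q of positive weight. If s(a) has no ports, then |C Tᵢ| = |C Tⱼ| = 0. Otherwise let q be its port. If s specifies a term L for q, both values equal |L Q_I|.

In the remaining case p = (a,q) is a port of s, and |C T_l| = |R_{l,p} Q_I| for l = i, j. If p is of the first kind, these values are equal. If it is of the second kind, then R_{j,p} Q_I is closed and strict, so Lemma 11(b) gives

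> |C Tⱼ| ≥ w(R_{j,p}) ≥ nᵢ.

In every case min(nᵢ, |C Tᵢ|) ≤ |C Tⱼ|. Hence Tᵢ ≼_{nᵢ} Tⱼ. ∎

## C Proof of Theorem 10

Let t be the given nullary fact. Runs of 𝒜ₖ can be enumerated, since guards, broadcast bounds and supports can be checked in finite models. It remains to enumerate certificates of unreachability.

**Certificates exist.** The *cone* of (c,n) is the set of states c′ with c ⊑ₙ c′. A *certificate* is a finite list of pairs (cᵢ,nᵢ) of states and thresholds, including ({t},1). The union V of its cones must exclude the initial state and be closed under ⇒-predecessors. Any certificate proves that t is unreachable.

Let U be the set of states from which t can be reached. For c ∈ U, choose a witnessing run, and let n bound the number of facts broadcast in each of its steps. By Lemma 8, the cone of (c,n) is contained in U.

Finitely many of these cones cover U. Otherwise we could keep choosing states outside the preceding cones, and obtain a bad sequence, contradicting Corollary 6. So a certificate exists whenever t is unreachable.

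**Certificates can be checked.** Membership in V is decidable, so only closure under predecessors needs an argument. Let N bound all the nᵢ and the numbers of vertices in the graphs of all the cᵢ. Then V is upward closed under ⊑_N.

Suppose that c ∉ V and c ⇒ d ∈ V. By Lemma 8(a), we may assume that the graph of d has at most N vertices. We may also assume that the move broadcasts only facts that survive in d, hence at most N facts.

Form a part c° of c by keeping the following facts:

- the facts matched by the rule or, for a merge, the facts on a simple path of k+1 vertices through the merged name;
- the facts from which facts of d are inherited;
- for each of these, a shortest chain of facts witnessing that it is live.

Each such chain lies on a simple path, so it has at most K facts. In the payloads, erase all private names except the arguments of kept facts, the names of d, and the names on the chosen path.

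Then c° is a state, and its numbers of facts and names have computable bounds. Since c° ⊑_N c, we have c° ∉ V.

The same move applies to c°. Its premises, or its long path, are intact. By Lemma 2(b), the erasure affects neither the guards nor the broadcast bounds at public names and names of d. The erasure commutes with the move and touches no name of d, so d is still a part of the result.

Now replace each payload of c° by its representative at level N from Lemma 2(d). Supports are unchanged, so this gives a state, which is again outside V. By Lemma 8(b), it has a move that broadcasts at most N facts and yields some e with cᵢ ⊑_{nᵢ} e for some i.

Up to renaming there are finitely many such states and moves, and they can be listed. Conversely, by Lemma 8(a), any such move from a state outside V shows that V is not closed under predecessors. Closure is therefore decidable.

Enumerating runs and certificates in parallel decides whether t is reachable. ∎
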